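# A kernel classifier with dynamic memory and a nearly optimal budget penalty

Claude

*Autonomous unpublished manuscript*

**Keywords:** Online learning; Kernel methods; Budget algorithms; Projection; Mistake bounds

## Abstract

He and Wu bounded the mistakes of their Perceptron with dynamic memory by a competitor's hinge loss divided by $1-\kappa$, plus a square-root term. Here $\kappa$ is the projection error times the competitor's norm, and under a hard budget it is not controlled in advance. We give a deterministic classifier that stores at most $B$ instances and satisfies a bound of this form for all $\kappa\in(0,1]$ simultaneously, with the loss of each example capped at 2. For kernels with $k(x,x)\le1$ and competitors of norm at most $U$, where $U\ge1$, the budget costs a fraction $O(U^2\log^3B/(\kappa B))$ of the mistakes. At $\kappa=1$ the leading term is twice the number of margin violations. In that case a second algorithm, given $U$, lowers the fraction to $O(U^2(\log\log B)^3/B)$. Earlier worst-case budget penalties are of order $U/\sqrt B$. We prove that a fraction $\Omega(U^2/B)$ is unavoidable for deterministic learners that see instances only through the kernel, when $34\le U^2\le B$. The budget counts stored instances only: our algorithms also keep numerical side information and predict nonlinearly, and we do not claim that they are practical.

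## 1. Introduction

An online kernel classifier compares each new instance with instances that it has kept from the past. On noisy data their number grows without limit unless some are thrown away. A basic question is how much accuracy must be lost when only $B$ can be kept.

Let $(x_t,y_t)$, $t=1,\dots,T$, be an arbitrary sequence with $y_t=\pm1$. Let $k$ be a kernel with reproducing kernel Hilbert space $\mathcal H$, and let $M$ be the number of mistakes of the learner. We assume throughout that $k(x,x)\le1$ and that the target margin is 1. A kernel bound $R^2$ and a margin $\rho$ are covered by rescaling, which replaces $\|g\|$ by $R\|g\|/\rho$. For a competitor $g\in\mathcal H$, write

$$D(g)=\sum_t\bigl(1-y_tg(x_t)\bigr)_+,\qquad L(g)=\#\{t:y_tg(x_t)<1\}$$

for its hinge loss and its number of margin violations. The kernel Perceptron stores every misclassified instance and satisfies $M\le D(g)+\|g\|\sqrt M$.

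Several methods limit this storage. The Forgetron (Dekel, Shalev-Shwartz, & Singer, 2008) shrinks and removes old instances, and Cavallanti, Cesa-Bianchi, and Gentile (2007) remove a random one. The Projectron (Orabona, Keshet, & Caputo, 2009) projects a new instance onto the stored ones. He and Wu (2012) added a decremental projection. If $\eta$ is the larger of their two projection thresholds, their main theorem gives

$$M\le\frac{D(g)+\|g\|\sqrt M}{1-\kappa},\qquad \kappa=\eta\|g\|<1. \tag{1}$$

For their fixed-budget variant, $\eta$ must also cover the largest projection error that occurs during the run, so the bound may be vacuous.

More recently, Li and Liao (2023) obtained data-dependent regret bounds. Liao, Li, Liao, Hu, and Dang (2024) proved that their Ahpatron satisfies

$$M\le\bigl(1+O(U/\sqrt B)\bigr)D(g)+O(U\sqrt B)\qquad\text{for }\|g\|\le U\le\sqrt B/4.$$

These guarantees have two weaknesses. A single outlier can add $U+1$ to the hinge loss, and the worst-case penalty for the budget decays only as $U/\sqrt B$. Without a budget, one can compete with $L(g)$ itself (Ben-David, Pál, & Shalev-Shwartz, 2009; Rakhlin, Sridharan, & Tewari, 2015). Deterministic learners pay a leading factor 2 against such error counts (see Filmus, Hanneke, Mehalel, & Moran, 2023). Restarting one of these learners after every $B$ mistakes again gives a penalty $U/\sqrt B$, up to logarithms.

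We address both weaknesses. Define the capped loss

$$\ell_\kappa(m)=\min\Bigl\{2,\frac{(1-m)_+}{1-\kappa}\Bigr\}\quad(0<\kappa<1),\qquad \ell_1(m)=2\cdot\mathbf 1\{m<1\},$$

and put $D_\kappa(g)=\sum_t\ell_\kappa(y_tg(x_t))$. For $\kappa<1$ this is at most the leading term of (1), and $D_1(g)=2L(g)$. Our first algorithm needs only the budget $B\ge2$. For all $\kappa\in(0,1]$, $U\ge1$ and $\|g\|\le U$, it guarantees

$$M\le D_\kappa(g)+O\Bigl(\frac{U^2\log^3B}{\kappa B}\Bigr)M+O\Bigl(U\sqrt M\,\log\frac2\kappa\Bigr). \tag{2}$$

For $\kappa=1$ and known $U$, our second algorithm replaces $\log^3B$ by $(\log\log B)^3$, with somewhat larger lower-order terms. A lower bound shows that only these logarithmic factors can be removed from the penalty, provided $U^2\ge34$ and $\kappa\ge U/\sqrt B$.

The rate $U^2/B$ is known for random landmarks on separable i.i.d. data (Balcan, Blum, & Vempala, 2006), and the rate $1/B$ for deterministic frequency counting (Misra & Gries, 1982). Our contribution is to reach it for deterministic kernel classification of arbitrary sequences.

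The method has an incremental and a decremental step. The first gives each new instance a surrogate vector by projection. The second chooses which instances to keep, so that the surrogates remain accurate over far more than $B$ mistakes.

## 2. The projection technique

A *learner with budget $B$* holds at most $B$ past instances between rounds. It sees instances only through the kernel values among those it holds and the current one. A discarded instance cannot be recalled. Its other memory and its running time are unrestricted. Below, $\log$ has base 2, $\operatorname{sign}(0)=1$, and the constants in $O(\cdot)$ are absolute.

Earlier methods project the hypothesis. We use projection to assign Euclidean vectors $z_i$, called surrogates, to the instances $x_i$. Call an index set $W$ *faithful* if

$$\langle z_i,z_j\rangle=k(x_i,x_j)\qquad\text{for all }i,j\in W.$$

On a faithful set, the map $k(x_i,\cdot)\mapsto z_i$ extends to a linear isometry between the two spans. Project $g\in\mathcal H$ onto the first span and apply this isometry. The result is a vector $g_W$ with

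$$\|g_W\|\le\|g\|,\qquad \langle g_W,z_i\rangle=g(x_i)\quad(i\in W). \tag{3}$$

The set of all past instances need not be faithful, because most of its kernel values are never observed. We will require faithfulness only of instances that are held at the same time.

## 3. Projection with surrogate memory

The memory has an integer parameter $J$ with $1\le J\le B-1$. Put

$$b=\lfloor B/(J+1)\rfloor,\qquad N=2^Jb.$$

The state changes only on mistakes. An *epoch* ends after $N$ mistakes, and everything is then erased. Within an epoch we number the misclassified examples $(x_1,y_1),(x_2,y_2),\dots$. The support set $S$ consists of the indices whose instances are still held.

### 3.1. Incremental projection

Suppose that the epoch has had $n<N$ mistakes. Suppose also that $S$ is faithful and that $z_1,\dots,z_n$ lie in the span of the first $n$ standard basis vectors $\mathbf e_1,\dots,\mathbf e_n$ of $\mathbb R^N$.

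Given a new instance $x$, let $\sum_{i\in S}d_ik(x_i,\cdot)$ be the orthogonal projection of $k(x,\cdot)$ onto the stored instances. Let $r$ be the norm of the residual. Both can be computed from kernel values. Define

$$z=\sum_{i\in S}d_iz_i+r\,\mathbf e_{n+1}. \tag{4}$$

Then $\langle z,z_i\rangle=k(x,x_i)$ for $i\in S$, and $\|z\|^2=k(x,x)\le1$.

On a mistake we set $z_{n+1}=z$. The set $S\cup\{n+1\}$ is faithful, and so are its subsets. The surrogate is kept until the epoch ends, even if its instance is discarded.

### 3.2. Decremental selection

Instances are removed by the following lemma. It is a variant of the lower-barrier argument of Batson, Spielman, and Srivastava (2012). For related dimension-independent and equal-weight forms, see Chkifa, Dolbeault, Krieg, and Ullrich (2026).

**Lemma 1.** *Given vectors $v_1,\dots,v_p$ of norm at most 1, one can select indices $i_1,\dots,i_b$, with repetitions allowed, such that for every vector $f$,*

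$$\frac1p\sum_{i=1}^p\langle f,v_i\rangle^2\le\Bigl(1+\frac1J\Bigr)\frac1b\sum_{s=1}^b\langle f,v_{i_s}\rangle^2+\frac{J+1}{b}\|f\|^2. \tag{5}$$

**Proof.** Work in the span of the $v_i$. Put $A=p^{-1}\sum_iv_iv_i^\top$ and $\theta=J/(J+1)$. Starting from $Q=JI$, we make $b$ updates of the form $Q\leftarrow Q-\theta A+v_iv_i^\top$ while preserving

$$Q\succ0,\qquad \varphi:=\operatorname{tr}(AQ^{-1})\le1/J.$$

These conditions hold initially, since $\operatorname{tr}A\le1$.

Let $\mu_j\ge0$ be the eigenvalues of $Q^{-1/2}AQ^{-1/2}$, so that $\sum_j\mu_j=\varphi$. Since $\theta\mu_j<1$, the matrix $P=Q-\theta A$ is positive definite. The eigenvalues of $AP^{-1}$ are $\nu_j=\mu_j/(1-\theta\mu_j)$, and they satisfy $\nu_j=\mu_j+\theta\mu_j\nu_j$. Put $\Delta=\theta\sum_j\mu_j\nu_j$. The Sherman–Morrison formula gives

$$\operatorname{tr}\bigl(A(P+v_iv_i^\top)^{-1}\bigr)=\varphi+\Delta-\frac{v_i^\top P^{-1}AP^{-1}v_i}{1+v_i^\top P^{-1}v_i}. \tag{6}$$

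Averaged over $i$, the numerator is $\sum_j\nu_j^2$ and the denominator is $1+\varphi+\Delta$. By the Cauchy–Schwarz inequality,

$$\Delta^2\le\theta^2\varphi\sum_j\mu_j\nu_j^2\le\theta\sum_j\mu_j\nu_j^2.$$

Since $1/\theta\ge1+\varphi$, it follows that

$$\sum_j\nu_j^2=\frac\Delta\theta+\theta\sum_j\mu_j\nu_j^2\ge\Delta(1+\varphi+\Delta).$$

Hence the fraction in (6) is at least $\Delta$ for some $i$. Choosing the first such index preserves both conditions.

After $b$ steps we have $b\theta A\preceq JI+\sum_sv_{i_s}v_{i_s}^\top$, which gives (5). ∎

We apply the lemma in the merge-and-reduce pattern of Bentley and Saxe (1980). The index of each mistake enters a buffer. When the buffer has $b$ entries, they become a *list of level 0* and the buffer is emptied. Whenever two lists have the same level $j$, Lemma 1 is applied to their $2b$ surrogates, and the $b$ selected entries replace them as one list of level $j+1$. The support set consists of the indices in the buffer and the lists.

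Before the $N$th mistake, fewer than $2^J$ lists of level 0 have been formed. Between rounds there is therefore at most one list at each level $0,\dots,J-1$, and none at a higher level. Thus $|S|\le(J+1)b\le B$.

### 3.3. The algorithms

The Perceptron predicts the label $y$ for which $\|f+yk(x,\cdot)\|$ is larger. Our first algorithm uses the same rule with another potential. For $w\in\mathbb R^N$, define

$$h_z(w)=e^{(\|z\|^2-1)/2}\sin\langle w,z\rangle,\qquad s_n(w)=\sum_{i\le n}y_ih_{z_i}(w),$$

and

$$\Phi(y)=\mathbb E_{w\sim\mathcal N(0,I)}\exp\frac{(s_n(w)+yh_z(w))^2}{4(n+1)}. \tag{7}$$

This is a potential of the NormalHedge type (Chaudhuri, Freund, & Hsu, 2009), applied to Fourier features (Rahimi & Recht, 2007). Table 1 gives the algorithm.

**Table 1.** Projection with surrogate memory (PSM).

| Step | Operation in each round |
|---|---|
| 1 | Receive $x$ and compute its surrogate $z$ by (4). |
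| 2 | Predict $\operatorname{sign}(\Phi(1)-\Phi(-1))$ and receive $y$. |
| 3 | If the prediction is correct, go to the next round. |
| 4 | Increase $n$, record $(x_n,z_n,y_n)=(x,z,y)$, and put $n$ in the buffer. |
| 5 | If $n=N$, start a new epoch. Otherwise update the lists as in Section 3.2. |

The second algorithm, PSM2, is given $U\ge1$ and a sufficiently large $B$. It runs two copies of the memory on its mistakes, each with budget $\lfloor B/2\rfloor$.

- The *long* copy has $J=\lceil3\log B\rceil$, epoch length $N$ and surrogates $z_i$.
- The *short* copy has $J'=\lceil5\log\log B\rceil$, epoch length $N'$ and surrogates $z'_i$. Its epochs are called *windows*. It is also restarted whenever the long copy is.

Within a long epoch, PSM2 uses the experts of Ben-David et al. (2009). Put $q=\lceil160U^2\rceil$. A *code* is a vector $c\in\{-1,0,1\}^N$ with at most $q$ nonzero entries. Each code defines a long expert

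$$h(i)=\operatorname{sign}\sum_{s<i}c_s\bigl(1+\langle z_s,z_i\rangle\bigr).$$

For each window $I$ it also defines a short expert, by the same formula with $z'$ in place of $z$ and with $s,i\in I$.

A *test* is either a long expert or a sequence

$$\tau(i)=\tfrac12\bigl[\operatorname{maj}(h(i),u^+(i),u^-(i))-h(i)\bigr]\quad(i\in I),\qquad \tau(i)=0\quad(i\notin I). \tag{8}$$

Here $I$ is a window, $h$ is a long expert, $u^\pm$ are short experts for $I$, and maj is the majority vote. All tests take values in $\{-1,0,1\}$.

After $n$ mistakes in the long epoch, PSM2 treats the current instance as number $n+1$ and predicts

$$\operatorname{sign}\sum_\tau\ \sum_{\beta\in\{2^{-1},\dots,2^{-N}\}}\beta\,\tau(n+1)\prod_{i\le n}\bigl(1+\beta y_i\tau(i)\bigr). \tag{9}$$

The tests in this sum are indexed by their codes and windows, so the index set is fixed in advance. The product weights come from Cesa-Bianchi, Mansour, and Stoltz (2007), and the mixture over $\beta$ from Koolen and van Erven (2015).

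Both algorithms make at most $B+1$ new kernel evaluations per round. Their surrogates are described by $O(NB)$ real numbers, which is polynomial in $B$ for every choice of $J$ made below. PSM2 takes $B^{O(U^2)}$ operations per round, so it is polynomial for fixed $U$. PSM compares two Gaussian integrals, and we do not claim that this can be done efficiently. None of these costs grows with $T$.

## 4. Theoretical analysis

We first show that every competitor has an accurate counterpart in the surrogate space.

**Theorem 1.** *Suppose that $n\le N$ instances have entered the memory in an epoch. For every $g\in\mathcal H$ there is $\tilde g\in\mathbb R^N$ with $\|\tilde g\|\le\|g\|$ and*

$$\sum_{i\le n}\bigl(g(x_i)-\langle\tilde g,z_i\rangle\bigr)^2\le\frac{8(J^2-1)\|g\|^2}{b}\,n. \tag{10}$$

**Proof.** Let $S$ be the support set after the $n$th instance has been processed. If $n=N$, take it just before the erasure. Put $\tilde g=g_S$ as in (3), and let

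$$F(i)=g(x_i)-\langle\tilde g,z_i\rangle.$$

Then $F$ vanishes on $S$.

Consider any merge in the epoch. The indices in its two lists form a faithful set $W$. Hence $F(i)=\langle g_W-\tilde g,z_i\rangle$ on $W$, and $\|g_W-\tilde g\|\le2\|g\|$. By (5), the mean of $F^2$ over the two old lists is at most $1+1/J$ times its mean over the new list, plus

$$a=4(J+1)\|g\|^2/b.$$

Means over lists count repetitions.

A list of level $j$ descends from a block of $2^jb$ consecutive indices. Induction on $j$ gives

$$\operatorname*{mean}_{\text{block}}F^2\le(1+1/J)^j\operatorname*{mean}_{\text{list}}F^2+a\sum_{r=0}^{j-1}(1+1/J)^r.$$

For a list that is still held, the first term is zero and $j\le J-1$. The numbers $(1+1/J)^r$ increase with $r$, and their mean over $0\le r<J$ is $(1+1/J)^J-1<2$. The second term is therefore at most $2(J-1)a$.

The blocks of the held lists, together with the buffer, partition $\{1,\dots,n\}$. Since $F$ vanishes on the buffer, (10) follows. ∎

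Next we record what the prediction rule of PSM achieves on its mistakes.

**Lemma 2.** *After $n$ mistakes in an epoch of PSM, every $f\in\mathbb R^N$ satisfies*

$$\Bigl|\sum_{i\le n}\sin\bigl(y_i\langle f,z_i\rangle\bigr)\Bigr|\le\sqrt{2en(1+\|f\|^2)}. \tag{11}$$

**Proof.** Put $X_0=0$ and $X_n=s_n^2/(4n)$ for $n\ge1$. We claim that $\mathbb Ee^{X_n}\le\sqrt e$ under $\mathcal N(0,I)$. This holds for $n=0$.

Write $m=n+1$. Using $|h_z|\le1$ and $\cosh u\le e^{u^2/2}$, we obtain

$$\begin{aligned}
\frac12\sum_{y=\pm1}\exp\frac{(s_n+yh_z)^2}{4m}
&\le\exp\Bigl(\frac{s_n^2+1}{4m}+\frac{s_n^2}{8m^2}\Bigr)\\
&\le\exp\Bigl(\Bigl(1-\frac1{2m}\Bigr)X_n+\frac1{2m}\cdot\frac12\Bigr)\\
&\le\Bigl(1-\frac1{2m}\Bigr)e^{X_n}+\frac{\sqrt e}{2m}.
\end{aligned}$$

The second line uses $(1-\frac1m)(1+\frac1{2m})\le1-\frac1{2m}$, and the third uses convexity. On a mistake, the true label has $\Phi(y)\le\frac12(\Phi(1)+\Phi(-1))$. Taking expectations proves the claim by induction.

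Now let $\pi=\mathcal N(f,I)$. Its relative entropy with respect to $\mathcal N(0,I)$ is $\|f\|^2/2$. For $n\ge1$, Jensen's inequality and the Donsker–Varadhan inequality give

$$\frac{(\mathbb E_\pi s_n)^2}{4n}\le\mathbb E_\pi X_n\le\frac{\|f\|^2}2+\ln\mathbb Ee^{X_n}\le\frac{\|f\|^2+1}2.$$

Finally, $\mathbb E_\pi h_z=e^{-1/2}\sin\langle f,z\rangle$, which yields (11). ∎

To pass from sines to the capped loss we use a Fourier expansion, in the spirit of Barron (1993). Write $\Lambda=2+\ln(1/\kappa)$.

**Lemma 3.** *For each $\kappa\in(0,1]$ there is a function $\psi:\mathbb R\to[-1,1]$ with the following properties.*

*(i) For all real $m$ and $\delta$, we have $1-\psi(m-\delta)\le\ell_\kappa(m)+5\delta^2/(2\kappa)$.*

*(ii) If $U\ge1$ and $\|f\|\le U$, then after $n$ mistakes in an epoch of PSM,*

$$\sum_{i\le n}\psi\bigl(y_i\langle f,z_i\rangle\bigr)\le18\Lambda U\sqrt n.$$

**Proof.** Let $\zeta$ be uniform on $[-(1-\kappa),1-\kappa]$, with $\zeta=0$ if $\kappa=1$. Let $\xi_1,\xi_2$ be uniform on $[-\kappa/4,\kappa/4]$, and take the three variables independent. Define

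$$Z=\zeta+\xi_1+\xi_2,\qquad\psi(m)=\mathbb E\operatorname{sign}(m+Z).$$

One of the three intervals has half-width at least $1/5$, so $Z$ has density at most $5/2$. Thus $\psi$ is nondecreasing and 5-Lipschitz. Since $\xi_1+\xi_2\ge-\kappa/2$,

$$1-\psi(m-\kappa/2)\le2\,\mathbb P(m-\kappa+\zeta<0)=\ell_\kappa(m).$$

Part (i) follows because $5(\delta-\kappa/2)_+\le5\delta^2/(2\kappa)$.

For (ii), put $\omega_l=\pi l/(2U)$. For $0<|u|<2U$ we have

$$\operatorname{sign}u=\frac4\pi\sum_{l\text{ odd}}\frac{\sin(\omega_lu)}l,$$

and the partial sums are uniformly bounded. Since $|Z|<1\le U$ and $Z$ is symmetric with a density, taking expectations gives

$$\psi(m)=\frac4\pi\sum_{l\text{ odd}}\frac{\chi(\omega_l)}l\sin(\omega_lm)\qquad(|m|\le U), \tag{12}$$

where $\chi$ is the characteristic function of $Z$.

A uniform variable of half-width $a$ has characteristic function bounded by $\min\{1,1/(a\omega)\}$ for $\omega>0$. Keeping the factor of the widest variable and that of one remaining $\xi_j$, we get

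$$|\chi(\omega)|\le\min\{1,5/\omega\}\cdot\min\{1,5/(\kappa\omega)\}.$$

The right side is nonincreasing, and its integral over $(0,\infty)$ is $5\Lambda$. Hence $\sum_{l\ge1}|\chi(\omega_l)|\le10\Lambda U/\pi$.

Apply (11) to each vector $\omega_lf$, and note that $\sqrt{1+\omega_l^2U^2}\le1.9\,l$. By (12), the sum in (ii) is at most

$$\frac4\pi\cdot1.9\sqrt{2en}\cdot\frac{10\Lambda U}\pi\le18\Lambda U\sqrt n.\qquad∎$$

We can now state the main bound. The algorithm depends on neither $U$ nor $\kappa$.

**Theorem 2.** *Let $k(x,x)\le1$ and $1\le J\le B-1$. On every sequence, PSM stores at most $B$ instances. For all $\kappa\in(0,1]$, $U\ge1$ and $g\in\mathcal H$ with $\|g\|\le U$, its number of mistakes satisfies*

$$M\le D_\kappa(g)+\varepsilon M+18\Lambda U\sqrt M,\qquad \varepsilon=\frac{20(J^2-1)U^2}{\kappa b}+\frac{18\Lambda U}{\sqrt N}. \tag{13}$$

**Proof.** Consider an epoch with $n$ mistakes. Take $\tilde g$ from Theorem 1, and put $m_i=y_ig(x_i)$ and $\tilde m_i=y_i\langle\tilde g,z_i\rangle$. By Lemma 3,

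$$\begin{aligned}
n&=\sum_i\bigl(1-\psi(\tilde m_i)\bigr)+\sum_i\psi(\tilde m_i)\\
&\le\sum_i\ell_\kappa(m_i)+\frac5{2\kappa}\sum_i(m_i-\tilde m_i)^2+18\Lambda U\sqrt n.
\end{aligned}$$

By (10), the middle term is at most $20(J^2-1)U^2n/(\kappa b)$.

Now sum over the epochs. All except possibly the last have $n=N$, so the sum of $\sqrt n$ is at most $M/\sqrt N+\sqrt M$. The losses on correctly predicted rounds are nonnegative, and (13) follows. ∎

**Corollary 1.** *In the setting of Theorem 2, the following hold.*

*(a) If $J=\lceil\log B\rceil$, then $\varepsilon=O(U^2\log^3B/(\kappa B))$. This proves (2).*

*(b) If $1\le U^2\le B/2$ and $J=\lceil\log(B/U^2)\rceil$, then $\varepsilon=O(U^2\log^3(B/U^2)/(\kappa B))$.*

*(c) Let $0<\eta<1$ and $\Lambda_0=2+\ln(2/\eta)$. If $J=1$ and $B\ge1+(36\Lambda_0/\eta)^2$, then every $g$ with $1\le\|g\|<1/\eta$ satisfies*

$$M\le\frac{D(g)}{1-\eta\|g\|}+36\Lambda_0\|g\|\sqrt M.$$

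**Proof.** For (a) and (b), substitute $b\ge B/(2(J+1))$ and $\Lambda\le2/\kappa$ into (13).

For (c), take $U=\|g\|$ and $\kappa=\eta U/2<1/2$. Then $\Lambda\le\Lambda_0$ and $N\ge B-1$, so $\varepsilon\le\kappa$. Hence

$$(1-\kappa)M\le\frac{D(g)}{1-\kappa}+18\Lambda_0U\sqrt M.$$

Divide by $1-\kappa$ and use $(1-\kappa)^2\ge1-2\kappa$. ∎

Part (c) recovers the leading term of (1) with a budget fixed in advance for all kernels. Its square-root term has an extra logarithmic factor, but does not diverge as $\eta\|g\|\to1$.

For margin violations, the second algorithm removes most of the logarithmic overhead. The long memory makes the cost of learning small, while the short memory is more accurate. The corrections supplied by the short memory are rarely nonzero, which makes them cheap to learn again in each window.

**Theorem 3.** *There are absolute constants $B_0$ and $C$ with the following property. Let $k(x,x)\le1$, $B\ge B_0$ and $U\ge1$. On every sequence, PSM2 with parameters $B$ and $U$ stores at most $B$ instances, and for every $g$ with $\|g\|\le U$,*

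$$M\le2L(g)+C\Bigl(\frac{U^2(\log\log B)^3}{B}M+U\sqrt{M\log B}+U^2\log^4B\Bigr). \tag{14}$$

**Proof.** Write $\lambda=\log B$. For $B\ge B_0$ both memories are well defined, $B^3\le N\le2B^4$, and $N'\ge B\lambda^4$. Fix a long epoch with $n$ mistakes. It has $H\le1+n/(B\lambda^4)$ windows.

*Step 1: every test has small correlation with the labels.* There are at most $(2N+1)^q$ codes. If $\Gamma\ge1$ denotes the natural logarithm of the number of pairs $(\tau,\beta)$, then $\Gamma=O(U^2\lambda)$.

By (9), the sum of the products $\prod_i(1+\beta y_i\tau(i))$ does not increase on a mistake. Each product is therefore at most $e^\Gamma$. Put $V_\tau=\sum_{i\le n}\tau(i)^2$. Since $\ln(1+u)\ge u-u^2$ for $|u|\le1/2$, we have $\sum_iy_i\tau(i)\le\Gamma/\beta+\beta V_\tau$. We claim that

$$\sum_{i\le n}y_i\tau(i)\le3\sqrt{\Gamma V_\tau}. \tag{15}$$

If $V_\tau\le4\Gamma$, this follows from $\sum_iy_i\tau(i)\le V_\tau$. Otherwise, choose $\beta$ from the grid between $\sqrt{\Gamma/V_\tau}$ and $2\sqrt{\Gamma/V_\tau}$.

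*Step 2: choice of experts.* Apply Theorem 1 to the long epoch, and separately to each window. Let $a_i$ and $a'_i$ be the resulting long and short approximations to $g(x_i)$.

Each of $a_i$, $a'_i-\frac12$ and $a'_i+\frac12$ is a linear function of $(z_i,1)$ or $(z'_i,1)$, within the epoch or window concerned. Its coefficient vector has squared norm at most $U^2+\frac14$, and these inputs have squared norm at most 2.

For each such function, run the Perceptron on the indices where its absolute value is at least $1/8$, using its sign as the label. By Novikoff's (1962) bound there are at most $64\cdot2(U^2+\frac14)\le q$ updates. The updates form a code.

We thus obtain a long expert $h$ for $a_i$ and, in each window, short experts $u^\pm$ for $a'_i\mp\frac12$. Each expert equals the sign of its function wherever that function has absolute value at least $1/8$, apart from at most $q$ exceptional indices.

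Let $E$ consist of the exceptions of $h$ and the indices with $|a_i-g(x_i)|>1/8$. Let $E'$ consist of the exceptions of the short experts and the indices with $|a'_i-g(x_i)|>1/8$. By (10),

$$|E|=O\Bigl(\frac{U^2\lambda^3n}B+U^2\Bigr),\qquad |E'|=O\Bigl(\frac{U^2(\log\lambda)^3n}B+U^2\Bigr). \tag{16}$$

*Step 3: the corrected expert.* Put $h^*=\operatorname{maj}(h,u^+,u^-)$, and let $L$ be the number of $i\le n$ with $y_ig(x_i)<1$. If $i\notin E'$ and $y_ig(x_i)\ge1$, then $y_ia'_i\ge7/8$, so $u^+(i)=u^-(i)=y_i$. Therefore

$$\sum_iy_ih^*(i)\ge n-2L-2|E'|. \tag{17}$$

Moreover, $h^*(i)=h(i)$ for $i\notin E\cup E'$, as the following cases show.

- If $|g(x_i)|\le1/4$, then $|a'_i|\le3/8$. Hence $u^+(i)=-1$ and $u^-(i)=1$, and these two votes cancel.
- If $g(x_i)>1/4$, then $a_i,a'_i>1/8$. Hence $h(i)=u^-(i)=1$.
- If $g(x_i)<-1/4$, then symmetrically $h(i)=u^+(i)=-1$.

We have $h^*=h+2\sum_I\tau_I$, where $\tau_I$ is the test (8) for window $I$. The cases above give $\sum_IV_{\tau_I}\le|E|+|E'|$.

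*Step 4: summation.* Combining (15), (17) and the Cauchy–Schwarz inequality yields

$$n\le2L+2|E'|+3\sqrt{\Gamma n}+6\sqrt{\Gamma H(|E|+|E'|)}.$$

By the arithmetic–geometric mean inequality and (16), the last term is at most

$$3\lambda^3\Gamma H+3\lambda^{-3}(|E|+|E'|)=O\bigl(U^2n/B+U^2\lambda^4\bigr).$$

Hence

$$n\le2L+O\Bigl(\frac{U^2(\log\lambda)^3n}B+U\sqrt{n\lambda}+U^2\lambda^4\Bigr).$$

In a complete epoch $n=N\ge B^3$, so the last two terms are $O(U^2n/B)$. At most one epoch is incomplete. Summing over the epochs proves (14). ∎

## 5. Optimality analysis

The next bound applies to every deterministic learner in the model of Section 2, whatever its side memory and running time. The pool of $B+1$ instances in the proof comes from Dekel et al. (2008).

**Theorem 4.** *Let $k(i,j)=(1+\mathbf 1\{i=j\})/2$ on the positive integers, and let $U^2\ge34$ and $\kappa\in(0,1]$. For every deterministic learner with budget $B$ and every $T$, there are a sequence of length $T$ and a function $g$ with $\|g\|\le U$ such that $M=T$ and*

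$$M\ge D_\kappa(g)+\min\Bigl\{\kappa,\frac{U^2}{68\kappa(B+1)}\Bigr\}M. \tag{18}$$

**Proof.** First run the learner on distinct instances, always choosing the label opposite to its prediction. Let $\sigma$ be a most frequent label, and let $T_-\le T/2$ be the number of rounds with label $-\sigma$.

Construct a second sequence with the same labels. On rounds with label $\sigma$, present a new instance larger than $B+1$. On the other rounds, present an element of $\{1,\dots,B+1\}$ that the learner does not currently hold.

In both runs, the held instances and the current one are always distinct. The learner therefore sees the same kernel values and labels, and makes the same decisions. Thus $M=T$ in the second run as well.

Put

$$d=\min\Bigl\{B+1,\Bigl\lfloor\frac{U^2-2}{32\kappa^2}\Bigr\rfloor\Bigr\}\ge\min\Bigl\{B+1,\frac{U^2}{68\kappa^2}\Bigr\}.$$

Let $A$ consist of the $d$ most frequently used elements of $\{1,\dots,B+1\}$. They account for at least $dT_-/(B+1)$ rounds. Define

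$$g(i)=\sigma\bigl(1-4\kappa\,\mathbf 1\{i\in A\}\bigr).$$

Under the feature map $i\mapsto(\mathbf e_0+\mathbf e_i)/\sqrt2$, this function is represented by $\sqrt2\,\sigma(\mathbf e_0-4\kappa\sum_{i\in A}\mathbf e_i)$. Hence $\|g\|^2\le2+32\kappa^2d\le U^2$.

Rounds with label $\sigma$ have margin 1 and no loss. Rounds with an instance in $A$ have margin $4\kappa-1$. Their loss is zero if $\kappa\ge1/2$ and is $(2-4\kappa)/(1-\kappa)$ otherwise, so it is at most $2-2\kappa$. The remaining rounds have loss at most 2. Therefore

$$D_\kappa(g)\le2T_-\Bigl(1-\frac{\kappa d}{B+1}\Bigr)\le T\Bigl(1-\frac{\kappa d}{B+1}\Bigr),$$

which gives (18). ∎

For $U^2\ge34$ and $\kappa\ge U/\sqrt B$, this matches the penalty in (2) up to the factor $\log^3B$.

For margin violations the match is closer. Let $c^*(U,B)$ be the infimum of the numbers $c$ for which some deterministic learner with budget $B$ guarantees $M\le cL(g)+K$. The guarantee must hold for all kernels with $k(x,x)\le1$, all sequences and all $\|g\|\le U$, with $K$ depending only on $c$, $U$ and $B$.

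**Corollary 2.** *There are absolute constants $c_0,C>0$ such that, for $34\le U^2\le c_0B$,*

$$2+\frac{U^2}{34(B+1)}\le c^*(U,B)\le2+C\,\frac{U^2}B\Bigl(\min\Bigl\{\log\frac B{U^2},\ \log\log B\Bigr\}\Bigr)^3.$$

**Proof.** Put $\delta=U^2/(68(B+1))$. Theorem 4 with $\kappa=1$ and $T\to\infty$ gives $c^*\ge2/(1-\delta)\ge2+2\delta$.

For the upper bound, let $\varepsilon$ be the smaller of the coefficients of $M$ in Corollary 1(b), with $\kappa=1$, and in (14). If $c_0$ is small enough, then $B\ge B_0$ and $\varepsilon\le1/2$. The lower-order terms are at most an arbitrarily small multiple of $M$ plus a constant. Hence $c^*\le2/(1-\varepsilon)\le2+4\varepsilon$. ∎

Finally, a standard simplex argument shows why we had to leave the class of Perceptron-type predictors.

**Proposition 1.** *Let $U$ be a positive integer, and take the linear kernel on the unit sphere of $\mathbb R^U$. Suppose that a deterministic learner chooses $f_t\in\mathcal H$ before seeing $x_t$ and predicts $\operatorname{sign}f_t(x_t)$. Even without a budget, for every $T$ there are a sequence and a function $g$ with $\|g\|=U$ such that $M=T\ge(U+1)L(g)$.*

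**Proof.** Let $v_0,\dots,v_U$ be unit vectors with sum zero and with $\langle v_i,v_j\rangle=-1/U$ for $i\ne j$. In each round some $i$ has $f_t(v_i)\le0$. Presenting the example $(-v_i,-1)$ then forces a mistake.

Let $j$ be the index used least often. The function $g=\langle-Uv_j,\cdot\rangle$ has margin 1 whenever $i\ne j$, so $L(g)\le T/(U+1)$. ∎

## 6. Conclusions

We have capped the leading term of the He–Wu bound, extended it to the endpoint $\kappa=1$, and proved the resulting bound under a hard budget with an explicit penalty. For $34\le U^2\le c_0B$, the best deterministic coefficient on the number of margin violations exceeds 2 by an amount of order $U^2/B$, up to a factor $(\log\log B)^3$. The main tool is Theorem 1, by which $B$ stored instances approximate every competitor over polynomially many mistakes, with mean squared error nearly $\|g\|^2/B$.

We have not determined whether the doubly logarithmic factor is necessary, nor how far the side memory and running time can be reduced. The lower bounds concern deterministic learners only.
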